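\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\def\rea{\mathbb{R}}
\def\up{u_{\tt P}}
\def\calh{\mathcal{H}}
\def\cald{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{The Exact Static Friction Law and Shape-Locking Limits of Slender Planar Layer Jamming Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Layer jamming (LJ) lets a continuum robot keep a bent shape after its tendons are released. Which shapes can be kept, under which loads, and at which vacuum? Analytical LJ models usually answer by postulating a friction threshold set by the vacuum alone. This paper derives the answer from planar nonlinear elasticity with unilateral contact and Coulomb friction, for any fixed number of full-length layers and any friction coefficient $\mu$. We work in the slender limit with large rotations, assuming the bending energy scaling and uniformly convergent deformation gradients, and imposing end conditions on resultants. We prove that a shape with curvature $\kappa$ is a limit of void-free equilibria if and only if its friction moment $\tau$ obeys $|\tau'|\le\mu(pd+\kappa\tau)$, where $p$ is the vacuum pressure and $d$ is the distance between the outer layers. This gives all lockable shapes in closed form. Their curvature is bounded by a multiple of $\sqrt p$, however large the friction. Even if voids comparable to the thickness open, the bending energy of a locked shape is at most one half of the pressure times the enclosed volume, and this constant is sharp. The results concern states of rest; sliding dynamics is not treated.
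\end{abstract}

\section{Introduction}\label{sec:1}
\subsection{Background and Related Work}

A layer jamming (LJ) structure is a stack of thin elastic layers in an airtight envelope. Without vacuum the layers slide and the stack bends easily. With vacuum they are pressed together, and friction makes the stack stiff \cite{KIM,NAR}. If the vacuum is applied to a bent stack, much of the bend survives the removal of the load. This phenomenon, \emph{shape locking}, is a main reason for using LJ in continuum robots.

Fan, Yi and Liu \cite{FAN} asked for a model that explains shape locking and stiffness and treats the vacuum pressure $\up$ as a control input. They proposed a rigid-link chain with a LuGre friction element at each joint. The strength of each element is proportional to an unknown function $\phi(\up)$, which is fitted to data. In that model any configuration is an equilibrium at any positive pressure, for a suitable bristle state \cite[Proposition 1]{FAN}. This leaves open which shapes a given vacuum can really hold, and which friction law the layers induce on the robot.

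Mechanics-based models give partial answers. Narang, Vlassak and Howe \cite{NAR} analyzed the progression of slip between two layers. Caruso \emph{et al.} \cite{CAR22,CAR23} treated many layers in all deformation phases, and Zhang \emph{et al.} \cite{ZHA} proposed a continuum description. These are beam models in which slip begins when the shear stress reaches $\mu\up$. Poincloux \emph{et al.} \cite{POI} obtained a geometrically nonlinear rod theory for a stack of sheets, with friction as a perturbation.

At large rotations, however, the contact pressure differs from $\up$. A curved layer under axial force presses on its neighbor or pulls away from it. This effect is classical. It underlies the capstan formula and the interlaminar tension in curved composites \cite{KED}, and a related feedback amplifies friction in interleaved books \cite{ALA}. In a jammed stack it couples the friction threshold to the unknown stresses. Layers under pressure may also separate and form voids \cite{DOD}.

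Rigorous slender limits are known for a single elastic body \cite{FJM,MMS} and for bonded, prestressed multilayers \cite{SCH}. They do not cover Coulomb contact, whose equilibria depend on history and need not minimize an energy. We know of no derivation of the rest states of an LJ structure from nonlinear elasticity.

We address two problems for planar stacks of full-length layers.
\begin{itemize}
\item[P1] \emph{Friction law}: Starting from elasticity and Coulomb contact, find a necessary and sufficient condition for a slender stack to rest in a given shape under a given load and pressure.
\item[P2] \emph{Limits of shape locking}: Determine the lockable shapes, the pressure that each one needs, and the limits that no increase of friction can overcome.
\end{itemize}

\subsection{Contributions}

All results hold in the slender limit of Definition~\ref{def:family}. There the number of layers is fixed, strains are of the order of the thickness in mean square, deformation gradients converge uniformly, and slips and gaps are at most of the order of the thickness. End conditions are imposed on resultants. Let $p$ be the vacuum pressure, $B$ the unjammed bending stiffness, and $d$ the distance between the midlines of the outer layers.
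\begin{itemize}
\item[1.] We solve P1 for void-free stacks and every friction coefficient $\mu>0$. A shape with curvature $\kappa$ can rest under the bending moment $m$ if and only if the friction moment $\tau=m-B\kappa$ satisfies
\[
|\tau'|\le\mu\,(pd+\kappa\tau)
\]
(Theorem~\ref{thm:law}). Sufficiency is proved by constructing exact solutions of the nonlinear contact problem.

\item[2.] We solve P2. An unloaded, void-free stack with a free tip at $x=L$ can keep a shape exactly when $\kappa(L)=0$ and
\[
p\ge\frac Bd\,\esssup\Big(\kappa^2+\frac{|\kappa'|}{\mu}\Big).
\]
With or without voids, the bending energy of a locked shape is at most $\frac12pV$, where $V$ is the volume between the midlines of the outer layers. The constant $\frac12$ is sharp (Theorem~\ref{thm:lock}).

\item[3.] We compute the range of the friction moment in a void-free circular arc with a free tip. For an arc of angle $\Theta$, the limits in the two directions differ by the factor $e^{\mu\Theta}$. We also show that smooth shapes strictly inside the lockable range are realized by states whose stiffness does not depend on the pressure (Propositions~\ref{prop:cap} and \ref{prop:stiff}).
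\end{itemize}

\subsection{Paper Organization and Notation}

\textit{Organization.} Section~\ref{sec:2} sets up the contact problem and the slender limit. Section~\ref{sec:3} proves the friction law. Section~\ref{sec:4} applies it to shape locking, holding capacity and stiffness, and Section~\ref{sec:5} concludes.

\textit{Notation.} The matrix $R(\theta)$ is the rotation by $\theta$, $J:=R(\pi/2)$, and $a\times b:=Ja\cdot b$. A \emph{shape} is a continuous tangent angle $\theta:[0,L]\to\rea$. Its tangent, normal and curvature are $t:=R(\theta)e_1$, $n:=Jt$ and $\kappa:=\theta'$. For a $2\times2$ matrix $A$ we have $(\cof A)e_1=-JAe_2$ and $(\cof A)e_2=JAe_1$. Forces, energies and volumes are per unit width. Constants $C$ do not depend on the thickness $h$.

\begin{center}
\fbox{\begin{tabular}{ll}
\multicolumn{2}{c}{\sc Nomenclature}\\[2pt]
$N,\ h,\ L$ & Number of layers, total thickness, length\\
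$\mu,\ \up=h^2p$ & Friction coefficient, vacuum pressure\\
$\ell_j,\ c_j,\ E_j$ & Scaled thickness, scaled mid-height and modulus of layer $j$\\
$\sigma_j,\ \delta_j$ & Traction and gap vector at interface $j$\\
$Q_j,\ g_j$ & Limit axial force below interface $j$, limit gap\\
$f,\ m,\ \tau$ & Limit section force, bending moment and friction moment
\end{tabular}}
\end{center}

\section{Contact Modeling}\label{sec:2}
\subsection{Preliminary of the Elastic Layers}

Fix $N\ge2$ and $-\frac12=a_0<a_1<\dots<a_N=\frac12$. Layer $j$ occupies the rectangle $\Omega^h_j=[0,L]\times[ha_{j-1},ha_j]$, whose points are written $(s,h\zeta)$. Set
\[
\ell_j:=a_j-a_{j-1},\qquad c_j:=\tfrac12(a_{j-1}+a_j),\qquad d_j:=c_{j+1}-c_j,\qquad d:=\sum_{j=1}^{N-1}d_j .
\]
The layers may have different thicknesses and different anisotropic materials.

\begin{assumption}\label{ass:W}
The stored energy $W_j$ of layer $j$ is $C^\infty$ near $SO(2)$ and frame indifferent. Moreover, $DW_j(I)=0$, and $\mathbb C_j:=D^2W_j(I)$ is positive definite on symmetric matrices.
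\end{assumption}

It follows that $\mathbb C_j$ annihilates skew matrices and takes symmetric values. The map $v\mapsto\mathbb C_j[v\otimes e_2]e_2$ is positive definite. Hence there are unique $\beta_j\in\rea^2$ and $E_j>0$ with
\begin{equation}\label{eq:beta}
\mathbb C_j[e_1\otimes e_1+\beta_j\otimes e_2]=E_j\,e_1\otimes e_1,
\end{equation}
and
\begin{equation}\label{eq:uni}
\mathbb C_j[A]e_2=0\quad\Longrightarrow\quad\mathbb C_j[A]=E_jA_{11}\,e_1\otimes e_1 .
\end{equation}
The unjammed stack has bending stiffness $h^3B$, where $B:=\sum_jE_j\ell_j^3/12$.

\subsection{Assumptions and Frictional Contact Model}

The envelope transmits the pressure difference $\up$ to the two outer faces and has no stiffness of its own. Since the layers slide, a section of the stack meets them at different material points. We label sections by $x$, and write $s_j(x)$ for the abscissa at which section $x$ meets layer $j$.

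\begin{definition}\label{def:eq}(\textit{Equilibrium})
An equilibrium consists of deformations $y_j\in C^1(\Omega_j^h;\rea^2)$, bounded body forces $b_j$, and increasing bi-Lipschitz maps $s_j$ from intervals $I_j$ onto $[0,L]$. The stresses $S_j:=DW_j(\nabla y_j)$ satisfy the following.
\begin{itemize}
\item[\bf(a)] $\dv S_j+b_j=0$ in the sense of distributions.
\item[\bf(b)] $S_je_2=-\up J\partial_1y_j$ on the bottom face of layer $1$ and the top face of layer $N$.
\item[\bf(c)] For $1\le j<N$ and almost every $x\in I_j\cap I_{j+1}$, action equals reaction:
\[
\sigma_j(x):=s_j'\,S_j(s_j,ha_j)e_2=s_{j+1}'\,S_{j+1}(s_{j+1},ha_j)e_2 .
\]
Layer $j+1$ stays on the upper side of the top face of layer $j$. The traction $\sigma_j$ vanishes wherever the gap $\delta_j(x):=y_{j+1}(s_{j+1},ha_j)-y_j(s_j,ha_j)$ is nonzero.
\item[\bf(d)] With $\partial_1y_j$ evaluated at $(s_j,ha_j)$, the traction lies in the Coulomb cone:
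\begin{equation}\label{eq:cone}
|\sigma_j\cdot\partial_1y_j|\le-\mu\,\sigma_j\cdot J\partial_1y_j .
\end{equation}
\end{itemize}
\end{definition}

The contact set and the contact pressure are unknowns. No sliding rule or loading history is specified. The definition therefore includes the rest states of any interfacial friction law whose static coefficient is at most $\mu$. Contact between distant parts of the robot is not modeled.

Let $y^-(x):=y_1(s_1,ha_0)$ and $y^+(x):=y_N(s_N,ha_N)$. The force in layer $j$, and the total force and moment on section $x$, are
\begin{equation}\label{eq:res}
\begin{aligned}
F_j(x)&:=h\int_{a_{j-1}}^{a_j}S_je_1\,d\zeta,\qquad F(x):=\sum_jF_j-\up J(y^+-y^-),\\
M(x)&:=h\sum_j\int_{a_{j-1}}^{a_j}(y_j-y^-)\times S_je_1\,d\zeta-\tfrac12\up|y^+-y^-|^2 ,
\end{aligned}
\end{equation}
with the integrands evaluated at $(s_j(x),h\zeta)$. The terms in $\up$ remove the contribution of the uniform pressure. Thus $F$ and $M$ are the resultants of the other loads acting beyond the section.

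\subsection{The Slender Limit}

A \emph{load} for a shape $\theta$ is a pair $(f,m)$ of $C^1$ functions on $[0,L]$, with values in $\rea^2$ and $\rea$, such that
\[
m'+t\times f=0 .
\]
A tendon moment $u$ gives $f=0$ and $m\equiv u$. A tip force gives a constant $f$, and gravity gives an affine $f$. We take $\up=h^2p$ with a fixed $p>0$, which is the scaling at which friction and bending compete.

\begin{definition}\label{def:family}(\textit{Slender Family})
Let $(f,m)$ be a load for the shape $\theta$. A sequence of equilibria with $h\to0$ is a slender family with limit $(\theta,f,m)$ if
\begin{itemize}
\item[\bf(F1)] $\nabla y_j(s,h\zeta)-R(\theta(s))\to0$ uniformly;
\item[\bf(F2)] $\int_{\Omega_j^h}\dist^2(\nabla y_j,SO(2))\le Ch^3$ and $|b_j|\le Ch^2$;
\item[\bf(F3)] $|s_j(x)-x|\le Ch$, $|\delta_j|\le Ch$, and $s_j'\to1$ uniformly;
\item[\bf(F4)] $F/h^3\to f$ and $M/h^3\to m$ locally uniformly in $(0,L)$.
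\end{itemize}
The family is \emph{void-free} if $\delta_j\cdot n/h\to0$ in $L^1_{\rm loc}(0,L)$ for all $j$. It has a \emph{free tip} if, for each layer, the total force on its end face $s=L$ and on the adjoining parts of its faces that overhang a neighbor is $o(h^2)$.
\end{definition}

\begin{remark}\rm
Condition (F1) says that the stack approaches the shape $\theta$ in the $C^1$ sense. Condition (F2) is the usual bending regime \cite{FJM,MMS}. The rotations may be arbitrarily large, and no bound is assumed on the contact forces. The physical pressure, distance, stiffness and moment are $h^2p$, $hd$, $h^3B$ and $h^3m$. The powers of $h$ cancel in the limit laws below, which may therefore be read in physical units.
\end{remark}

\section{Friction Law of the Jammed Stack}\label{sec:3}

We first find constraints obeyed by every slender family. We then construct equilibria that realize them, and combine the two results.

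\subsection{Constraints on All Equilibria}

The compactness step below follows \cite{FJM,MMS}. The additional difficulty is that (F2) gives no direct bound on the tractions at their natural scale $h^2$. The Coulomb cone supplies this bound for every $\mu$.

\begin{proposition}\label{prop:nec}
Consider a slender family with limit $(\theta,f,m)$. Then $\theta\in H^1(0,L)$. Along a subsequence, $\delta_j\cdot n/h$ converges weakly-$*$ to a bounded function $g_j\ge0$, and there are $Q_1,\dots,Q_{N-1}\in H^1(0,L)$ such that, almost everywhere,
\begin{align}
|Q_j'|&\le\mu\,(p+\kappa Q_j),\label{eq:Qcone}\\
m-B\kappa&=\sum_{j=1}^{N-1}(d_j+g_j)\,Q_j .\label{eq:Qmom}
\end{align}
If the tip is free, then $Q_j(L)=0$ for all $j$.
\end{proposition}

\begin{proof}
We pass to subsequences without relabeling.

\emph{Step 1: Strains.} We use the rigidity theorem of \cite[Theorem 3.1]{FJM} in its standard form for strips; see also \cite{MMS}. For $\omega=(0,L)\times(0,\ell)$ with $\ell\le L$, and $y\in H^1(\omega;\rea^2)$, there is $\vartheta\in H^1(0,L)$ such that
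\[
\int_\omega|\nabla y-R(\vartheta)|^2+\ell^3\int_0^L|\vartheta'|^2\le C\int_\omega\dist^2(\nabla y,SO(2)),
\]
with a universal $C$. Apply this to each layer. By (F2), the resulting angles $\theta_j^h$ have derivatives bounded in $L^2$. By (F1), after adding multiples of $2\pi$, they converge to $\theta$ uniformly and weakly in $H^1$.

On $(0,L)\times(a_{j-1},a_j)$ define
\[
G^h(s,\zeta):=\frac{R(\theta_j^h)^\top\nabla y_j(s,h\zeta)-I}{h},\qquad \Sigma^h(s,\zeta):=\frac{S_j(s,h\zeta)}h .
\]
Then $G^h\rightharpoonup G$ in $L^2$ for some $G$, and $hG^h\to0$ uniformly. Frame indifference and Taylor's formula give $\Sigma^h\rightharpoonup R(\theta)\mathbb C_j[G]$ in $L^2$. The equality of mixed derivatives reads
\[
\partial_\zeta\big(R(\theta^h_j)G^he_1\big)=\partial_s\big(\nabla y_j(s,h\zeta)e_2\big).
\]
The right side tends to $n'=-\kappa t$ in distributions. Hence
\begin{equation}\label{eq:G11}
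G_{11}=\varepsilon_j(s)-\kappa(s)(\zeta-c_j)\qquad\text{for some }\varepsilon_j\in L^2(0,L).
\end{equation}
By (F3), substituting $s=s_j(x)$ does not change these weak limits on compact subintervals.

\emph{Step 2: Contact forces.} Put $Z_j^h:=h^{-2}\sum_{i\le j}F_i$, which is bounded in $L^2_{\rm loc}$ by Step 1. Integrate Definition~\ref{def:eq}(a) across layers $1,\dots,j$ and use (b) and (c). For $j<N$ this gives
\begin{equation}\label{eq:bal}
h^{-2}\sigma_j=-(Z_j^h)'-pn+o(1),
\end{equation}
where $o(1)$ is uniform. Let $\bar\mu:=\sqrt{1+\mu^2}$, and choose a smooth field $\tilde n$ with $|\tilde n-n|\le1/(4\bar\mu)$. The unit normal of the deformed face tends uniformly to $n$. So, for small $h$, \eqref{eq:cone} implies
\begin{equation}\label{eq:acute}
|\sigma_j|\le-2\bar\mu\,\sigma_j\cdot\tilde n .
\end{equation}
Test \eqref{eq:bal} with $\chi\tilde n$, where $0\le\chi\in C_c^\infty(0,L)$. We obtain
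\[
h^{-2}\int\chi|\sigma_j|\le2\bar\mu\int|Z_j^h|\,|(\chi\tilde n)'|+C\le C .
\]
Thus $h^{-2}\sigma_j$ is bounded in $L^1_{\rm loc}$, and $Z_j^h$ is bounded in $BV_{\rm loc}$. By Helly's theorem, $Z^h_j\to Z_j$ almost everywhere and \emph{strongly} in $L^2_{\rm loc}$. Moreover, $h^{-2}\sigma_j$ converges weakly-$*$ to the measure $-Z_j'-pn$. Finally, $Z_N^h\to0$ locally uniformly by (F4).

\emph{Step 3: Stresses.} In layer $j$ we have $h\,\partial_s(\Sigma^he_1)+\partial_\zeta(\Sigma^he_2)=-b_j$. By Step 2, or by Definition~\ref{def:eq}(b) if $j=N$, the trace of $\Sigma^he_2$ on the top face tends to zero in $L^1_{\rm loc}$. Test the equation with $\chi(s)\psi(\zeta)$, where $\psi(a_{j-1})=0$. This yields $\iint\Sigma^he_2\,\chi\psi'\to0$, so $\mathbb C_j[G]e_2=0$. By \eqref{eq:uni} and \eqref{eq:G11},
\begin{equation}\label{eq:stress}
\Sigma^he_1\rightharpoonup E_j\big(\varepsilon_j-\kappa(\zeta-c_j)\big)\,t .
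\end{equation}
Therefore $Z_j=Q_jt$, where $Q_j:=\sum_{i\le j}E_i\ell_i\varepsilon_i\in L^2(0,L)$ and $Q_0=Q_N=0$.

\emph{Step 4: The cone.} Since $t\in H^1$, we have $Q_j=Z_j\cdot t\in BV_{\rm loc}$. The limit traction is the measure
\[
-Q_j'\,t-(p+\kappa Q_j)\,n .
\]
Condition \eqref{eq:cone} says that $\sigma_j\cdot(\pm\partial_1y_j+\mu J\partial_1y_j)\le0$, and the second factor converges uniformly to $\pm t+\mu n$. In the limit, $\mp Q_j'\le\mu(p+\kappa Q_j)$ as measures. The right side is in $L^1(0,L)$. Hence $Q_j$ is absolutely continuous and bounded, \eqref{eq:Qcone} holds, and $Q_j'\in L^2$.

\emph{Step 5: The moment.} Let $\bar\delta_j$ be the weak-$*$ limit of $\delta_j/h$, and let $g_j:=\bar\delta_j\cdot n$. On a length $O(h)$, the top face of layer $j$ lies within $o(h)$ of a line with normal $n$. Non-penetration therefore gives $g_j\ge0$. By (F1),
\[
\frac{y_j(s_j(x),h\zeta)-y^-(x)}h=(\zeta-a_0)\,n+\sum_{i<j}\frac{\delta_i}h+o(1)
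\]
uniformly. Insert this into \eqref{eq:res}. The first term passes to the limit by \eqref{eq:stress}. The second multiplies $Z_j^h-Z_{j-1}^h$, which converges strongly. Since $n\times t=-1$ and $\bar\delta_i\times t=-g_i$, we get
\[
m=B\kappa-\sum_{j=1}^N(Q_j-Q_{j-1})\Big(c_j-a_0+\sum_{i<j}g_i\Big).
\]
Summation by parts gives \eqref{eq:Qmom}.

\emph{Step 6: The free tip.} Balance the forces on the parts of layers $1,\dots,j$ that lie beyond section $x$. For almost every $x$, this gives
\[
h^{-2}\int_{I_j\cap I_{j+1}\cap(x,\infty)}\sigma_j\ \longrightarrow\ Q_j(x)t(x)-p\int_x^Ln .
\]
For $x$ near $L$, \eqref{eq:acute} holds on the domain of integration with $\tilde n=n(L)$. So the limit lies in the closed convex cone $\{v:|v|\le-2\bar\mu\,v\cdot n(L)\}$. Letting $x\to L$ shows that $Q_j(L)t(L)$ lies in this cone. Hence $Q_j(L)=0$.
\end{proof}

\begin{remark}\rm
The limit contact pressure at interface $j$ is $p+\kappa Q_j$. The correction $\kappa Q_j$ has the same order as $p$, however slender the stack is.
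\end{remark}

\subsection{Construction of Exact Equilibria}

To prove a converse, we prescribe the slips and regard the stack as one body with a layerwise prestrain. We solve for its equilibrium and check the friction cone afterwards. The rotations are large, so we work in a frame that follows the sections, as in Mielke's treatment of Saint-Venant's problem \cite{MIE}. On the scale of the thickness, all unknowns are then small.

\begin{proposition}\label{prop:suf}
Let $\theta,f,m,Q_1,\dots,Q_{N-1}$ be smooth on $[0,L]$, with $(f,m)$ a load for $\theta$, and
\begin{equation}\label{eq:strict}
m=B\kappa+\sum_jd_jQ_j,\qquad|Q_j'|<\mu(p+\kappa Q_j)\quad\text{on }[0,L].
\end{equation}
Put $Q_0=Q_N=0$ and $\varepsilon_j:=(Q_j-Q_{j-1})/(E_j\ell_j)$ for $1\le j\le N$. Let $\varepsilon_0$ be any smooth function. For all small $h$ there is an equilibrium with $\delta_j\equiv0$, with strict inequality in \eqref{eq:cone}, and with
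\begin{equation}\label{eq:slip}
s_j(x)=x+h\int_0^x(\varepsilon_0-\kappa c_j-\varepsilon_j),
\end{equation}
where the data are smoothly extended beyond $[0,L]$. These equilibria have the following properties.
\begin{itemize}
\item[\bf(a)] They form a slender family with limit $(\theta,f,m)$. For small $h$, the constants in (F2) and (F3) depend only on the layers and on bounds for $|\kappa|$, $|Q_j|$, $|\varepsilon_0|$ and $|f'|$ on $[0,L]$.
\item[\bf(b)] Uniformly, $F/h^3\to f$, $M/h^3\to m$, $b_j/h^2\to-f'$ and $F_j/h^2\to(Q_j-Q_{j-1})t$. The tractions on all top and bottom faces are $O(h^2)$.
\item[\bf(c)] If $f=0$, then $b_j=0$, $F=0$ and $M=h^3m$ exactly.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: Equations on a fixed strip.} Let $\Omega:=\rea\times(-\frac12,\frac12)$, with coordinates $(X,\zeta)$ and layers $\Omega_j:=\rea\times(a_{j-1},a_j)$. Let $\calh^k$ be the space of functions that belong to $H^k(\Omega_j)$ for every $j$. The space $\calh^2$ is a Banach algebra of layerwise continuous, bounded functions. Set
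\[
\mathcal V:=\Big\{\varphi\in H^1(\Omega;\rea^2):\ \int\varphi\,d\zeta=0,\ \int\zeta\varphi_1\,d\zeta=0\ \text{ for a.e. }X\Big\}.
\]
The unknown is
\[
z=(\eta,k,w)\in\mathcal Z:=H^2(\rea;\rea^2)\times H^2(\rea)\times(\mathcal V\cap\calh^3).
\]
It defines the deformation
\[
Y:=\Gamma(X)+R(\vartheta(X))\,r,\qquad r:=\zeta e_2+w,\qquad\vartheta'=k,\qquad\Gamma'=R(\vartheta)(e_1+\eta),
\]
with $\vartheta(0)=\theta(0)$ and $\Gamma(0)=0$. The map $Y$ is continuous, and it is $C^1$ on each closed layer. Writing $R$ for $R(\vartheta)$, we have $\nabla Y=RG$ with
\[
G:=I+\nabla w+(\eta+kJr)\otimes e_1 .
\]

The data are $\xi=(\alpha_1,\dots,\alpha_N,\varpi,\mathsf f_{\tt t},\mathsf f_{\tt n},\mathsf m)\in H^2(\rea)^{N+4}$. With $\Lambda_j:=\diag(1+\alpha_j,1)$, define
\[
\hat S:=(1+\alpha_j)\,DW_j(G\Lambda_j^{-1})\Lambda_j^{-1}+\varpi\cof G\quad\text{in }\Omega_j,\qquad\mathsf f:=\int\hat Se_1\,d\zeta .
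\]
By frame indifference, $\hat SG^\top$ is symmetric. We solve the system
\begin{equation}\label{eq:sys}
\begin{gathered}
\cald(\varphi):=\int_\Omega\hat S:(\nabla\varphi+kJ\varphi\otimes e_1)=0\qquad\text{for all }\varphi\in\mathcal V,\\
e_1\cdot\mathsf f=\mathsf f_{\tt t},\qquad(e_1+\eta)\times\mathsf f=\mathsf f_{\tt n},\qquad\int r\times\hat Se_1\,d\zeta=\mathsf m .
\end{gathered}
\end{equation}
Let $\mathcal Y_0$ be the space of functionals $\varphi\mapsto\int A:\nabla\varphi+q\cdot\varphi$ on $\mathcal V$ with $A,q\in\calh^2$, equipped with the quotient norm. Then \eqref{eq:sys} is the zero set of a smooth map of $(z,\xi)$ into $\mathcal Y:=\mathcal Y_0\times H^2(\rea)^3$. This map is defined near the origin, vanishes there, and commutes with translations in $X$.

\emph{Step 2: The linearization is invertible.} Put $e(z):=\nabla w+(\eta-k\zeta e_1)\otimes e_1$ and $T:=\mathbb C_j[e(z)]$ in $\Omega_j$. The derivative in $z$ at the origin is
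\[
\mathcal Lz=\Big(\varphi\mapsto\int_\Omega T:\nabla\varphi,\ \ \int Te_1\,d\zeta,\ \ -\int\zeta T_{11}\,d\zeta\Big).
\]
It is the operator of the bilinear form $\sum_j\int_{\Omega_j}\mathbb C_j[e(z)]:e(\tilde z)$ on $L^2\times L^2\times\mathcal V$. We claim that this form is coercive.

On a unit square $(i,i+1)\times(-\frac12,\frac12)$, choose $\psi(X)$ and $\bar v(X)$ with $\psi'=k$ and $\bar v'=\eta+\psi e_2$. The field $v:=\bar v-\psi\zeta e_1+w$ satisfies $\nabla v=e(z)+\psi J$. The integration constants add an arbitrary infinitesimal rigid motion to $v$. By Korn's inequality, we can choose them so that $\|v\|_{H^1}\le C\|\sym e(z)\|_{L^2}$ on the square. Since $w\in\mathcal V$,
\[
\bar v=\int v\,d\zeta,\qquad\psi=-12\int\zeta v_1\,d\zeta .
\]
Thus $\|v\|_{H^1}$ controls $\|\eta\|_{L^2}$, $\|k\|_{L^2}$ and $\|w\|_{H^1}$ on the square. Summing over $i\in\mathbb Z$ proves the claim.

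The Lax--Milgram lemma now gives a unique weak solution for each right side in $\mathcal Y$. Difference quotients in $X$ show that $\eta,k\in H^2$ and that $\partial_X^i\nabla w\in L^2$ for $i\le2$.

For the remaining derivatives, take $\varphi\in C_c^\infty(\Omega_j;\rea^2)$ and test with
\[
\varphi-\int\varphi\,d\zeta-12\zeta e_1\int\zeta\varphi_1\,d\zeta\in\mathcal V .
\]
This shows that $\dv(T-A)+q$ is affine in $\zeta$ on $\Omega_j$. Its coefficients are section integrals of $T-A$, $\partial_X(T-A)$ and $q$ with polynomial weights, so they lie in $H^1(\rea)$. Hence $\dv T\in\calh^1$. Since $v\mapsto\mathbb C_j[v\otimes e_2]e_2$ is invertible, $\partial_\zeta^2w$ is a linear expression in $\partial_X\nabla w$ plus an $\calh^1$ function. Differentiating this relation, first in $X$ and then in $\zeta$, gives $w\in\calh^3$. So $\mathcal L:\mathcal Z\to\mathcal Y$ is an isomorphism.

By the implicit function theorem, \eqref{eq:sys} has a unique small solution for each small $\xi$. The map $\Phi:\xi\mapsto(z,\hat S)\in\mathcal Z\times\calh^2$ is smooth, and $\Phi(0)=0$. By uniqueness it commutes with translations. It does not depend on $h$.

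\emph{Step 3: Slowly varying data.} Extend $m$, $f_{\tt t}:=f\cdot t$, $Q_j$ and $\varepsilon_0$ to smooth, compactly supported functions on $\rea$. If $f=0$, take $f_{\tt t}=0$ and keep $m$ constant near $[0,L]$. Extend $\kappa$ by the first relation in \eqref{eq:strict}. Let $\chi\in C_c^\infty(\rea)$ equal $1$ near $[0,L]$. With all right sides evaluated at $x=hX$, choose
\[
\alpha_j=h(\varepsilon_0-\kappa c_j-\varepsilon_j),\quad\varpi=h^2p\chi,\quad\mathsf f_{\tt t}=h^2f_{\tt t},\quad\mathsf f_{\tt n}=-h^2m',\quad\mathsf m=hm .
\]
Then $\|\partial_X^i\xi\|_{H^2}\le Ch^{i+1/2}$ for $i=0,1,2$, so $\Phi(\xi)$ is defined for small $h$.

We now identify its leading term. Let $\epsilon:=\varepsilon_j-\kappa(\zeta-c_j)$ in layer $j$. Define $z^0=(\eta^0,k^0,w^0)$ and $\hat S^0$ by
\[
k^0=h\kappa,\qquad\eta_1^0=h\varepsilon_0,\qquad\partial_\zeta w^0+\eta_2^0e_1=h\epsilon\beta_j,\qquad\hat S^0=hE_j\epsilon\,e_1\otimes e_1 .
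\]
The requirement $w^0\in\mathcal V$ determines $\eta^0_2$ and the integration constant. Each of these fields is $h$ times a fixed function of $(hX,\zeta)$. By \eqref{eq:beta}, the linearized stress at $(z^0,\xi)$ is
\[
\mathbb C_j[e(z^0)-\alpha_je_1\otimes e_1]+\varpi I=\hat S^0+\mathbb C_j[\partial_Xw^0\otimes e_1]+\varpi I .
\]
Furthermore,
\[
\int_\Omega\hat S^0:\nabla\varphi=-\int_\Omega\partial_X\hat S^0e_1\cdot\varphi,\qquad\int\hat S^0e_1\,d\zeta=0,\qquad-\int\zeta\hat S^0_{11}\,d\zeta=h\Big(B\kappa+\sum_jd_jQ_j\Big)=\mathsf m .
\]
So $z^0$ solves the linearized system up to terms that are $h^2$ times fixed, compactly supported functions of $(hX,\zeta)$. Step 2 gives
\[
\big\|\partial_X^i\big(D\Phi(0)\xi-(z^0,\hat S^0)\big)\big\|\le Ch^{i+3/2},\qquad i=0,1,2 .
\]

The remainder $\Psi(\xi):=\Phi(\xi)-D\Phi(0)\xi$ satisfies $\Psi=O(\|\xi\|^2)$, $D\Psi=O(\|\xi\|)$ and $D^2\Psi=O(1)$. Because it commutes with translations,
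\[
\partial_X\Psi(\xi)=D\Psi(\xi)\xi',\qquad\partial_X^2\Psi(\xi)=D\Psi(\xi)\xi''+D^2\Psi(\xi)[\xi',\xi'] .
\]
Altogether,
\[
\big\|\partial_X^i\big((z,\hat S)-(z^0,\hat S^0)\big)\big\|_{\mathcal Z\times\calh^2}\le Ch^{i+1},\qquad i=0,1,2 .
\]
The one-dimensional Sobolev inequalities in $\zeta$ and in $X$ give $\sup|v|^2\le C\|v\|_{\calh^1}\|\partial_Xv\|_{\calh^1}$. Therefore, for each of $v=\eta,k,w,\nabla w,\hat S$,
\begin{equation}\label{eq:sup}
\sup|v-v^0|\le Ch^{3/2},\qquad\sup|\partial_X(v-v^0)|\le Ch^{5/2}.
\end{equation}
In particular, $\vartheta(X)=\theta(hX)+O(h^{1/2})$ for bounded $hX$.

\emph{Step 4: The full equilibrium equations.} Since $w$ is small, every compactly supported $\varphi\in H^1(\Omega;\rea^2)$ can be written as $\varphi=\varphi_0+\bar\varphi+\omega Jr$, with
\[
\varphi_0\in\mathcal V,\qquad\bar\varphi(X)=\int\varphi\,d\zeta,\qquad\omega(X)=\frac{\int\zeta\varphi_1\,d\zeta}{\int\zeta(Jr)_1\,d\zeta}.
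\]
Here $\varphi$ need not vanish on the faces. We have $\nabla r+kJr\otimes e_1=G-(e_1+\eta)\otimes e_1$ and $\hat S:JG=0$. Since $\mathsf f_{\tt n}=-\mathsf m'$, it follows that
\[
\cald(\omega Jr)=\int(\omega'\mathsf m-\omega\,\mathsf f_{\tt n})\,dX=0,\qquad\cald(\bar\varphi)=-\int(\mathsf f'+kJ\mathsf f)\cdot\bar\varphi\,dX .
\]
Also $\nabla(R\varphi)=R(\nabla\varphi+kJ\varphi\otimes e_1)$. Together with \eqref{eq:sys}, this shows that
\begin{equation}\label{eq:div}
\dv(R\hat S)=(R\mathsf f)' ,
\end{equation}
and that $R\hat Se_2$ is continuous across the interfaces and vanishes on the outer faces.

Define $s_j$ by \eqref{eq:slip}, so that $s_j'=1+\alpha_j$. On $I_j:=s_j^{-1}([0,L])$ set
\[
y_j(s_j(x),h\zeta):=hY(x/h,\zeta),\qquad b_j:=-\frac{(R\mathsf f)'}{h(1+\alpha_j)} .
\]
Then $\nabla y_j=RG\Lambda_j^{-1}$ and $\delta_j=0$. The map $Y$ is locally injective, because its gradient is locally close to a fixed rotation. On the relevant range of $X$, the function $\varpi$ equals the constant $\up$. The field $R\cof G=\cof\nabla Y$ is divergence free, and its second column $J\partial_XY$ is continuous across the interfaces. Subtracting $\up\cof\nabla Y$ from $R\hat S$ in \eqref{eq:div} therefore gives Definition~\ref{def:eq}(a)--(c).

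\emph{Step 5: The cone and the resultants.} Integrate \eqref{eq:div} over $a_0<\zeta<a_j$ to obtain
\[
\sigma_j=-R(\partial_X+kJ)\int_{a_0}^{a_j}\hat Se_1\,d\zeta+(a_j-a_0)(R\mathsf f)'-\up J\partial_XY .
\]
From \eqref{eq:sys}, $\mathsf f_1=\mathsf f_{\tt t}$ and $\mathsf f_2=(\mathsf f_{\tt n}+\eta_2\mathsf f_{\tt t})/(1+\eta_1)$. Since $f=f_{\tt t}t-m'n$, estimate \eqref{eq:sup} gives
\[
R\mathsf f=h^2(f+o(1)),\qquad(R\mathsf f)'=h^3(f'+o(1)).
\]
Moreover, $\int_{a_0}^{a_j}\hat S^0e_1\,d\zeta=hQ_je_1$. Using \eqref{eq:sup} again, we find
\[
h^{-2}\sigma_j=-Q_j'\,t-(p+\kappa Q_j)\,n+O(h^{1/2})
\]
uniformly. As $\partial_1y_j\to t$ uniformly, \eqref{eq:strict} gives strict inequality in \eqref{eq:cone} for small $h$.

The resultants \eqref{eq:res} are $F=hR\mathsf f$ and $M=h^2(\mathsf m-r(X,a_0)\times\mathsf f)$. Also $|G\Lambda_j^{-1}-I|\le Ch\max_\zeta|\epsilon|+O(h^{3/2})$, with $C$ depending only on the layers. These formulas and \eqref{eq:sup} give (a) and (b). If $f=0$, then $\mathsf f=0$ on the relevant range, which gives (c).
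\end{proof}

\subsection{Overall Friction Law}

We call $\tau:=m-B\kappa$ the \emph{friction moment}. It is the part of the bending moment that the layers could not carry if they slid freely, and it is the continuum counterpart of the friction torque in \cite{FAN}.

\begin{theorem}\label{thm:law}
Let Assumption~\ref{ass:W} hold, and let $N\ge2$, $\mu>0$ and $p>0$. Let $(f,m)$ be a load for the shape $\theta$. The following are equivalent.
\begin{itemize}
\item[\bf(a)] There is a void-free slender family with limit $(\theta,f,m)$.
\item[\bf(b)] The curvature $\kappa$ exists and is Lipschitz, and
\begin{equation}\label{eq:law}
|\tau'|\le\mu\,(pd+\kappa\tau)\qquad\text{almost everywhere on }(0,L).
\end{equation}
\end{itemize}
The equivalence persists if a free tip is required in (a) and $\tau(L)=0$ is required in (b). Under (b), the equilibria can be chosen in full contact, strictly inside the Coulomb cone, and with $b_j/h^2\to-f'$. If $f=0$, they can be chosen with $b_j=0$, $F=0$ and $M=h^3m$ exactly.
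\end{theorem}

\begin{proof}
Assume (a). Proposition~\ref{prop:nec} applies with $g_j=0$, so $\tau=\sum_jd_jQ_j$. Multiplying \eqref{eq:Qcone} by $d_j$ and summing gives \eqref{eq:law}. The functions $\tau$ and $\kappa=(m-\tau)/B$ are bounded, so \eqref{eq:law} makes both Lipschitz. A free tip gives $\tau(L)=0$.

Assume (b). The function $P(x,v):=pd+v\,(m(x)-v)/B$ is concave in $v$, and $P(x,0)=pd$. Inequality \eqref{eq:law} reads $|\tau'|\le\mu P(x,\tau)$. For $0<\rho<1$, concavity yields
\[
|(1-\rho)\tau'|\le\mu P\big(x,(1-\rho)\tau\big)-\rho\mu pd .
\]
The right side is continuous in $x$. Reflect $(1-\rho)\tau$ evenly at both ends and mollify it, obtaining $\tilde\tau$. Since $t\in C^1$, we have $m\in C^2$ and $f\cdot t\in C^1$. Approximate these two functions in their respective norms by smooth $\tilde m$ and $\tilde f_{\tt t}$. If $f=0$, leave them unchanged. Define
\[
\tilde\kappa:=(\tilde m-\tilde\tau)/B,\qquad\tilde\theta(x):=\theta(0)+\int_0^x\tilde\kappa,\qquad\tilde f:=\tilde f_{\tt t}\,\tilde t-\tilde m'\,\tilde n .
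\]
Then $(\tilde f,\tilde m)$ is a load for $\tilde\theta$. If the approximations are fine enough, the margin $\rho\mu pd$ gives $|\tilde\tau'|<\mu(pd+\tilde\kappa\tilde\tau)$ on $[0,L]$. Hence Proposition~\ref{prop:suf} applies with $Q_j:=\tilde\tau/d$ for $1\le j<N$ and $\varepsilon_0=0$.

Let $\rho\to0$ while refining the approximations. Then $\tilde\tau\to\tau$ uniformly, and $(\tilde\theta,\tilde f,\tilde m)\to(\theta,f,m)$ in $C^1$. The constants in Proposition~\ref{prop:suf}(a) stay bounded. A diagonal sequence, with $h$ small enough at each stage, is the required family. If $\tau(L)=0$, then $\tilde\tau(L)\to0$. By Proposition~\ref{prop:suf}(b), the forces on the end faces and on the overhangs, which have length $O(h)$, are then $o(h^2)$. So the tip is free.
\end{proof}

\begin{remark}\rm
The number of layers, their thicknesses and their materials enter \eqref{eq:law} only through $B$ and $d$. Dropping the term $\kappa\tau$ gives the constant-pressure bound $|\tau'|\le\mu pd$ on the shear force carried by friction.
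\end{remark}

\section{Interpretation of Key Phenomena}\label{sec:4}
\subsection{Phenomenon 1: Shape Locking}

\begin{definition}(\textit{Lockable Shape})
A shape $\theta$ is lockable at pressure $p$ if $(\theta,0,0)$ is the limit of a void-free slender family with a free tip.
\end{definition}

\begin{theorem}\label{thm:lock}
Under the hypotheses of Theorem~\ref{thm:law}, set $\kappa_\star:=\sqrt{pd/B}$ and $\lambda:=\mu\kappa_\star L$.
\begin{itemize}
\item[\bf(a)] A shape is lockable if and only if $\kappa$ is Lipschitz, $\kappa(L)=0$, and
\begin{equation}\label{eq:lock}
\kappa^2+\frac{|\kappa'|}{\mu}\le\kappa_\star^2\qquad\text{almost everywhere.}
\end{equation}
\item[\bf(b)] Every lockable shape satisfies
\begin{equation}\label{eq:tanh}
|\kappa(x)|\le\kappa_\star\tanh\big(\mu\kappa_\star(L-x)\big),\qquad|\theta(L)-\theta(0)|\le\frac{\ln\cosh\lambda}{\mu},
\end{equation}
and there is a lockable shape attaining both bounds.
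\item[\bf(c)] Consider any slender family with limit $(\theta,0,0)$, with or without voids and with any end conditions. With $g_j$ as in Proposition~\ref{prop:nec},
\begin{equation}\label{eq:pV}
\frac12\int_0^LB\kappa^2\,dx\le\frac12\,pV,\qquad V:=\int_0^L\Big(d+\sum_jg_j\Big)dx .
\end{equation}
The constant $\frac12$ on the right cannot be lowered, even among lockable shapes.
\end{itemize}
\end{theorem}

\begin{proof}
With $m=0$ we have $\tau=-B\kappa$, and Theorem~\ref{thm:law} gives (a).

The function $v(s):=|\kappa(L-s)|$ is Lipschitz, with $v(0)=0$ and $v'\le\mu(\kappa_\star^2-v^2)$. The comparison principle gives $v\le\kappa_\star\tanh(\mu\kappa_\star s)$. Integration gives the bound on the angle. The curvature $\kappa_\star\tanh(\mu\kappa_\star(L-x))$ satisfies \eqref{eq:lock} with equality, which proves (b).

For (c), inequality \eqref{eq:Qcone} implies $-\kappa Q_j\le p$. Multiplying \eqref{eq:Qmom} by $-\kappa$, we get
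\[
B\kappa^2=\sum_j(d_j+g_j)(-\kappa Q_j)\le p\Big(d+\sum_jg_j\Big),
\]
and \eqref{eq:pV} follows. For the extremal shape in (b), $V=dL$, and the ratio of the two sides of \eqref{eq:pV} is $1-\lambda^{-1}\tanh\lambda$. This tends to $1$ as $\lambda\to\infty$.
\end{proof}

\begin{remark}\rm
The theorem has the following consequences.
\begin{itemize}
\item[(i)] The left side of \eqref{eq:pV} is the work needed to bend the unjammed stack into the shape. The quantity $V$ is the volume between the midlines of the outer layers, voids included. Neither $\mu$ nor the moduli appear on the right side. The reason is that a locked bend puts the inner side in tension and the outer side in compression, like a strung bow. These forces pull the layers apart, and only the vacuum holds them together.

\item[(ii)] For $N$ identical layers of physical thickness $\ell$ and modulus $E$,
\[
\kappa_\star=\frac1\ell\sqrt{12\Big(1-\frac1N\Big)\frac{\up}{E}} .
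\]
Adding layers or raising the friction cannot bring a lockable curvature above $\ell^{-1}\sqrt{12\up/E}$.

\item[(iii)] The largest lockable angle behaves like $\mu pdL^2/(2B)$ for small $\lambda$, and like $L\sqrt{pd/B}$ for large $\lambda$. Its dependence on the pressure thus changes from linear to square-root.

\item[(iv)] The least pressure that locks a total angle $\Theta>0$ is
\[
p_{\min}=\frac{B}{d\mu^2L^2}\,\arcosh^2\!\big(e^{\mu\Theta}\big).
\]
The constant-pressure bound predicts $2B\Theta/(\mu dL^2)$. For a half turn with $\mu=0.65$, the true value is about $1.8$ times this prediction. As $\mu\to\infty$, the prediction tends to zero, while $p_{\min}$ tends to $B\Theta^2/(dL^2)$.
\end{itemize}
\end{remark}

\subsection{Phenomenon 2: Direction-Dependent Holding Capacity}

The term $\kappa\tau$ tightens the stack when the load tends to bend it further. It loosens the stack when the load tends to straighten it.

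\begin{proposition}\label{prop:cap}
Let $(\theta,f,m)$ be the limit of a void-free slender family with a free tip. Then
\begin{equation}\label{eq:cap}
-\mu pd\int_x^Le^{-\mu(\theta(s)-\theta(x))}ds\ \le\ \tau(x)\ \le\ \mu pd\int_x^Le^{\mu(\theta(s)-\theta(x))}ds .
\end{equation}
For a circular arc with curvature $\kappa>0$ and angle $\Theta=\kappa L$, the set of values of $\tau(0)$ over all such loads is exactly
\begin{equation}\label{eq:arc}
\Big[-\frac{pd}{\kappa}\big(1-e^{-\mu\Theta}\big),\ \frac{pd}{\kappa}\big(e^{\mu\Theta}-1\big)\Big].
\end{equation}
\end{proposition}

\begin{proof}
The two inequalities contained in \eqref{eq:law} are $\mp(e^{\pm\mu\theta}\tau)'\le\mu pd\,e^{\pm\mu\theta}$. Integrating them from $x$ to $L$, with $\tau(L)=0$, gives \eqref{eq:cap}.

For an arc, the functions $\tau_\pm:=(pd/\kappa)(e^{\pm\mu\kappa(L-x)}-1)$ vanish at $L$ and satisfy \eqref{eq:law} with equality. For fixed $\kappa$ the law is convex in $\tau$, so every convex combination $\tau$ of $\tau_\pm$ satisfies it. Apply Theorem~\ref{thm:law} with $m=B\kappa+\tau$ and $f=-m'n$.
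\end{proof}

The magnitudes of the two endpoints in \eqref{eq:arc} have the capstan ratio $e^{\mu\Theta}$. Against straightening, which is the relevant direction for a finger wrapped around an object, friction supplies at most $pd/\kappa$ for any $\mu$.

\subsection{Phenomenon 3: Stiffness of a Locked Shape}

Let $\bar c:=\sum_jE_j\ell_jc_j/\sum_jE_j\ell_j$ and $B_{\tt J}:=B+\sum_jE_j\ell_j(c_j-\bar c)^2$. This is the stiffness of the bonded stack. For identical layers it equals $N^2B$, the value known for a straight stack before slip \cite{NAR}.

\begin{proposition}\label{prop:stiff}
Let $\theta$ be smooth and satisfy \eqref{eq:lock} strictly on $[0,L]$. There is a neighborhood $\mathcal U$ of $(0,p)$ with the following property. For small $h$ and all $(u,\tilde p)\in\mathcal U$, there are equilibria at pressure $h^2\tilde p$ with $b_j=0$, $F=0$ and $M=h^3u$, the moment being applied through the end faces. They depend continuously on $(u,\tilde p)$, are in full contact strictly inside the Coulomb cone, and share the same maps $s_j$. Their limit curvature is $\kappa+u/B_{\tt J}$.
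\end{proposition}

\begin{proof}
For $(u,\tilde p)=(0,p)$, apply Proposition~\ref{prop:suf} with $Q_j=-B\kappa/d$ and $\varepsilon_0=0$. For general $u$, add
\[
\frac u{B_{\tt J}}\ \text{ to }\kappa,\qquad\frac{\bar c\,u}{B_{\tt J}}\ \text{ to }\varepsilon_0,\qquad-\frac{(c_j-\bar c)u}{B_{\tt J}}\ \text{ to }\varepsilon_j ,
\]
and put $Q_j=\sum_{i\le j}E_i\ell_i\varepsilon_i$. Then $Q_N$ remains zero, \eqref{eq:slip} is unchanged, and $B\kappa+\sum_jd_jQ_j$ becomes $u$. The strict inequalities in \eqref{eq:strict} persist uniformly for $(u,\tilde p)$ near $(0,p)$. Extend the increments to $\rea$ with one fixed cutoff. The data $\xi$ are then affine in $(u,\tilde p)$. Hence the estimates in the proof of Proposition~\ref{prop:suf} are uniform, and $\Phi(\xi)$ is continuous in $(u,\tilde p)$.
\end{proof}

Every continuous path in $\mathcal U$ is therefore followed by a quasi-static evolution without slip. Along it, the pressure changes neither the limit shape nor the stiffness. It changes only the margin to slip.

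\subsection{Discussions}

1) \emph{Joint-wise friction models.} At rest, a LuGre element whose bristle state lies in its invariant set supplies a torque in a symmetric interval determined by $\phi(\up)$. The law \eqref{eq:law} instead bounds the variation of the friction moment along the body, and the range \eqref{eq:arc} is not symmetric. Hence no choice of $\phi$ reproduces the rest states of full-length layers at large deflection.

2) \emph{Selection of the pressure.} Suppose a shape with Lipschitz curvature is to be held without voids under a given load. Apart from the tip condition, Theorem~\ref{thm:law} says that a pressure $p>0$ is adequate exactly when
\[
p\ge\frac1d\,\esssup\Big(\frac{|\tau'|}\mu-\kappa\tau\Big).
\]
This test involves no fitted function.

3) \emph{The square root.} The fit for $\phi$ in \cite{FAN} contains $\sqrt{\up}$, motivated by a membrane argument in \cite{KIM}. The square root in $\kappa_\star$ has a different origin, namely loss of contact. The robot in \cite{FAN} uses a tubular sheath of overlapping flaps, which is outside the geometry treated here, and we do not claim to explain its measurements.

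\section{Concluding Remarks}\label{sec:5}

We have characterized the void-free rest states of a slender planar LJ stack in the bending regime, starting from nonlinear elasticity with Coulomb contact and allowing any friction coefficient. The characterization is the single inequality \eqref{eq:law}. It gives the lockable shapes, the pressure that each requires, and the holding capacity of a bent stack. The sharp bound $\frac12pV$ on the locked bending energy remains valid when voids of the order of the thickness are present.

Three matters are not settled here. The constructed equilibria meet the end conditions in terms of resultants, not pointwise. The results identify the possible rest states but not the one selected by a given loading history, which would require passing to the limit in the sliding rule. Finally, it remains to find the corresponding laws for flap sheaths and for fiber bundles in three dimensions.

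\end{document}
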